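\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\eps}{\epsilon}
\newcommand{\iu}{\mathrm{i}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\round}{round}

\begin{document}
\title{Sparse Recovery from Modulo Observations with Unlimited Dynamic Range in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
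\maketitle

\begin{abstract}
We study the recovery of an $s$-sparse vector in $\R^n$ from $m\ll n$ linear measurements that are observed modulo $R$. Known efficient algorithms for generic measurements come with guarantees only when the signal spans very few modulo periods. We remove this restriction for every i.i.d.\ matrix over a finite alphabet that is not contained in an arithmetic progression, such as $\{0,1,\sqrt2\}$. With high probability, $O(s\log(en/s))$ rows allow polynomial-time recovery of \emph{every} real $s$-sparse signal, however large. For all other finite alphabets this is impossible. We prove similar guarantees for matrices arbitrarily close to Gaussian, for partial Fourier matrices, and for an explicit matrix with the optimal number $2s+1$ of rows. The method uses lattice reduction to turn the modulo problem into a linear one. It reads polynomially many bits of each observation, and we give lower bounds on this precision.
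\end{abstract}

\section{Introduction}
\subsection{Motivation}
A modulo sensor wraps its input around a threshold $R$ instead of saturating. The hope is that one fixed device can then acquire signals of any amplitude~\cite{BKR}. Shah and Hegde~\cite{SH} combined such sensors with compressive sensing. In their model an $s$-sparse $\mb{x^*}\in\R^n$ is observed through
\begin{equation}\label{eq:model0}
y_i=\operatorname{mod}(\langle\mb{a}_i,\mb{x^*}\rangle,R),\qquad i=1,\dots,m,
\end{equation}
where $m\ll n$ and the rows $\mb a_i$ of $\mb A$ are random rather than designed. Their algorithm assumes that all linear measurements lie in $[-R,R]$, that is, in two periods. They ask for an extension to arbitrarily many periods, and also to Fourier samples.

The obstacle is computational. For a generic matrix, $2s+1$ observations already determine every $s$-sparse signal~\cite{PSM}. But when $\norm{\mb{x^*}}_2\gg R$, each observation is nearly uniform on $[0,R)$, and correlating $\mb y$ with the columns of $\mb A$ no longer gives a useful initial estimate.

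A simple example suggests that the problem is intractable. Let $R=1$, draw the entries of $\mb A$ uniformly from $\{0,1,2\}$, and take $\mb{x^*}\in\{0,\frac13\}^n$. Then~\eqref{eq:model0} is syndrome decoding of a random ternary code, which is widely believed to be hard. We show that if the letter $2$ is replaced by $\sqrt2$, all sparse real signals can be recovered in polynomial time.

\subsection{Our contributions}
We propose \emph{MoRAR} (Modulo Recovery by Algebraic Rounding). Let $B$ be a bound on $\norm{\mb{x^*}}_\infty/R$. The decoder is told $B$, and its running time is polynomial in $n$ and $\log B$. Neither the matrix nor the number of measurements depends on $B$.

\emph{Generic matrices.} Our main result, Theorem~\ref{thm:main}, settles the question for all i.i.d.\ matrices over a fixed finite alphabet. If the alphabet lies in an arithmetic progression, even $1$-sparse signals collide. Otherwise $O(s\log(en/s))$ rows suffice for all $s$-sparse signals, which is the order needed for stable recovery without folding. The bin-indices are found exactly, and the error in the signal is proportional to the noise level. Theorem~\ref{thm:gauss} treats matrices that approximate a Gaussian matrix to any prescribed accuracy.

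\emph{Fourier samples.} For every length $n$, either $4s$ consecutive samples or $O(s\log^2(2s)\log n)$ random samples suffice. From them we recover precisely those coordinates that all $n$ modulo samples determine for every $s$-sparse signal (Theorem~\ref{thm:fourier}). For prime $n>2s+1$, this is everything except the constant offset.

\emph{The optimal count.} The matrix $a_{ij}=2^{i/m}/(i+j)$ with $m=2s+1$ rows has a polynomial-time decoder (Theorem~\ref{thm:opt}). This meets the lower bound of~\cite{PSM}.

The price is precision. For almost every alphabet with $L+1\ge3$ letters, the main theorem needs $\kappa\log_2B+O(s^2\log n)$ accurate bits per observation, for any $\kappa>1/(L-1)$. The dependence on $B$ matches a lower bound for arbitrary decoders (Theorem~\ref{thm:main}(b)). Under a standard cryptographic assumption, a term $s^{\Omega(1)}$ cannot be avoided either (Proposition~\ref{prop:lwe}). Exact Gaussian entries are not covered by our results.

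\subsection{Techniques}
The algorithm has two stages. Write $\mb y=\mb{Ax^*}+\mb{p^*}$, where $R=1$ and $\mb{p^*}$ is the integer vector of bin-indices.

The first stage computes the exact observations $\mb v=\mb A\bxi+\mb{p^*}$ of a \emph{second} signal $\bxi$, which has algebraic entries and is supported inside the support of $\mb{x^*}$. The bin-indices are the same for both signals. This is possible when $\mb A$ is algebraic, because $\mb y$ then lies in an unknown affine subspace whose equations have short algebraic coefficients. Any sufficiently good simultaneous approximation to $\mb y$ must lie in that subspace too. A matrix over an arbitrary finite alphabet is first split into integer matrices, one for each letter.

The second stage cancels $\mb{p^*}$ without estimating it. For finite alphabets we subtract $\mb v$ from $\mb y$. For Fourier samples we subtract a Galois conjugate of $\mb v$ from $\mb v$. Either difference is a \emph{linear} measurement of a sparse vector, to which standard decoders apply.

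\subsection{Paper organization}
Section~\ref{sec:prior} reviews earlier work and Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:algo} describes the algorithm, Section~\ref{sec:analysis} contains the theorems and proofs, and Section~\ref{sec:disc} discusses what remains open.

\section{Prior work}\label{sec:prior}
Our approach draws on two lines of work. Table~\ref{tab:compare} summarizes the closest results.

\subsubsection*{Modulo recovery}
The guarantee of~\cite{SH} is for two periods and assumes a good initial estimate. Musa, Jung and Goertz~\cite{MJG} use message passing with a Bernoulli--Gaussian prior. Prasanna, Sriram and Murthy~\cite{PSM} prove that $2s+1$ measurements are necessary and sufficient for identifiability, and decode with a mixed-integer program. Abdalla, Freeman, Ramos and Taylor~\cite{AFRT} prove stability bounds for random folded measurements, and remark that they know of no stable recovery algorithm. Efficient methods for many periods use oversampling~\cite{BKR}, designed measurements~\cite{SSH,GX}, or several channels that fold the same signal~\cite{GZB}.

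For Fourier data, Mulleti and Eldar~\cite{ME} and Zhang et al.~\cite{Zhang} study identifiability from a full period of samples when a known set of coefficients vanishes. The partition of frequencies into orbits in Theorem~\ref{thm:fourier} is the one used in~\cite{Zhang}. We treat an unknown support and few samples.

\subsubsection*{Lattice methods}
Our computational tool is the LLL algorithm~\cite{LLL}. That simultaneous rational approximation preserves all short linear relations is due to Lov\'asz~\cite{Lovasz} and Frank and Tardos~\cite{FT}. Lemma~\ref{lem:round} adapts their idea to number fields and noisy data. Gamarnik, K{\i}z{\i}lda\u{g} and Zadik~\cite{GKZ} use lattice reduction to recover signals with entries in a known discrete set. Fukshansky, Needell and Sudakov~\cite{FNS} use algebraic numbers to build sensing matrices for integer signals. Our signals, in contrast, have arbitrary real entries.

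Song, Zadik and Bruna~\cite{SZB} invert periodic functions of $n+1$ Gaussian measurements under exponentially small noise. Their method does not exploit sparsity. With larger noise, Gaussian modulo recovery is the continuous learning with errors problem, which is hard under lattice assumptions~\cite{BRST}, also for sparse signals~\cite{GVV}.

\begin{table*}[t]
\centering
\caption{Guarantees for recovery from modulo observations.}\label{tab:compare}
\begin{tabular}{lcccc}
\toprule
& MoRAM~\cite{SH} & Prasanna et al.~\cite{PSM} & Song et al.~\cite{SZB} & \textbf{MoRAR (Theorem~\ref{thm:main})}\\
\midrule
Matrix & Gaussian & i.i.d.\ continuous & Gaussian & i.i.d.\ finite alphabet\\
Measurements & $O(s\log n)$ & $2s+1$ & $n+1$ & $O(s\log(en/s))$\\
Many periods? & No & Yes & Yes & Yes\\
Polynomial-time guarantee? & Given initialization & No & Yes & Yes\\
\bottomrule
\end{tabular}
\end{table*}

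\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
Vectors and matrices are set in bold, and $\mb A_S$ consists of the columns of $\mb A$ indexed by $S$. The letters $C,c$ denote positive constants. We write $\delta_k(\mb\Phi)$ for the restricted isometry constant: the least $\delta$ with $|\norm{\mb{\Phi u}}_2^2-\norm{\mb u}_2^2|\le\delta\norm{\mb u}_2^2$ for all $k$-sparse $\mb u$.

Throughout, $\alpha$ is $1$, a number $2^{1/d}$, or a non-real root of unity. Let $d$ be its degree, $K=\Q(\alpha)$ and $\cO=\Z[\alpha]$. Put $(\F,\nu)=(\R,1)$ if $\alpha$ is real, and $(\F,\nu)=(\C,2)$ otherwise, so that $\nu\le d$. The \emph{height} of $\gamma=\sum_{l<d}c_l\alpha^l\in\cO$ is $h(\gamma)=\max_l|c_l|$. Each of the $d$ embeddings $\sigma:K\to\C$ satisfies $|\sigma\gamma|\le2d\,h(\gamma)$. Since the norm of an algebraic integer is an integer,
\begin{equation}\label{eq:norm}
\textstyle\prod_\sigma|\sigma\gamma|\ge1\quad\text{for all }\gamma\in\cO\setminus\{0\}.
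\end{equation}

\subsection{Mathematical model}
We rescale so that $R=1$, and allow an arbitrary bounded error before folding. The observation $\mb y\in[0,1)^m$ then satisfies
\begin{equation}\label{eq:model}
\mb y=\mb{Ax^*}+\mb{p^*}+\mb e,\quad \mb{p^*}\in\Z^m,\quad\norm{\mb e}_\infty\le\eta.
\end{equation}
Here $\mb{x^*}$ is $s$-sparse and $\norm{\mb{x^*}}_\infty\le B$, for a known integer $B\ge1$ and a known rational $\eta\in(0,1]$. Complex measurements have their real and imaginary parts folded separately, so that $\mb{p^*}\in\Z[\iu]^m$.

Quantization is counted in $\mb e$, so the algorithm receives a rational $\mb y$. In the noiseless model~\eqref{eq:model0}, we simply read $O(\log(1/\eta))$ bits of each observation. \emph{Polynomial time} means a number of bit operations polynomial in $m$, $n$, $\log B$, $\log(1/\eta)$ and the length of $\mb y$. The real constants that define an ensemble, such as its letters and their probabilities, are assumed available to any requested precision.

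\subsection{Standard tools}
We use three published results.

(T1) Given a basis of a rational lattice of rank $r$, the LLL algorithm finds in polynomial time a nonzero vector at most $2^{(r-1)/2}$ times as long as the shortest one~\cite{LLL}.

(T2) Suppose an $m\times N$ matrix $\mb M$ has independent, isotropic, subgaussian rows, $k\le N$, and $m\ge Ck\log(eN/k)$. Then $\delta_k(\mb M/\sqrt m)\le\frac14$ with probability at least $1-2e^{-cm}$. The constants depend only on the subgaussian parameter~\cite[Thm.~9.6]{FR}.

(T3) Prony's method recovers a $k$-sparse vector from $2k$ consecutive discrete Fourier coefficients. It only solves linear systems and evaluates a polynomial at roots of unity~\cite[Thm.~2.15]{FR}. For data in a cyclotomic field containing these roots, it can therefore be run exactly in polynomial time.

\section{Sparse signal recovery}\label{sec:algo}
\subsection{Algebraic rounding}
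Algorithm~\ref{alg:round} approximates $\mb y$ by a vector $\mb v\in K^m$ whose entries share an integer denominator. It takes a sparsity level $k$ and a large integer $Q$, and it does not use the matrix. Complex lattice coordinates are treated as pairs of real ones.

\begin{algorithm}[t]
\caption{\textsc{MoRAR-rounding}}\label{alg:round}
\begin{algorithmic}
\State\textbf{Inputs:} $\mb y,\alpha,k,Q$\qquad\textbf{Output:} $\mb v\in K^m$
\State $X\gets Q^{\nu k}$, \ $\eps\gets XQ^{-dk-1}$.
\State For $0\le l<d$, pick $\tilde\alpha_l\in\F\cap\Q(\iu)$ within $\eps/(dX)$ of $\alpha^l$.
\State Apply (T1) to the lattice of all vectors
\[
\Big(\tfrac{D}{X},\ \big(\tfrac{c_{il}}{X}\big)_{i,l},\ \big(\tfrac{Dy_i-\sum_lc_{il}\tilde\alpha_l}{\eps}\big)_i\Big),\quad D,c_{il}\in\Z.
\]
\State For the vector found, set $\beta_i\gets\sum_lc_{il}\alpha^l$ and $\mb v\gets\bbeta/D$.
\end{algorithmic}
\end{algorithm}

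\subsection{Cancelling the bin-indices}\label{sec:cancel}
We describe the second stage for matrices of the form
\begin{equation}\label{eq:split}
\mb A=\sum_{l=1}^L\theta_l\mb M_l,\qquad\theta_1=1,\quad|\theta_l|\le1,
\end{equation}
where the $\theta_l$ are real and the $\mb M_l$ have integer entries of magnitude at most an integer $H_0$. The variants for the Fourier and explicit matrices appear in the proofs of Theorems~\ref{thm:fourier} and~\ref{thm:opt}.

Put $\mb M=[\mb M_1\cdots\mb M_L]$, and let $\mb z\in\R^{Ln}$ have entries $z_{lj}=\theta_lx_j^*$. Then $\mb{Ax^*}=\mb{Mz}$, and $\mb z$ is $k$-sparse with $k=Ls$. We will see that rounding with $\alpha=1$ gives
\[
\mb y-\mb v=\mb M(\mb z-\mb r)+\mb e
\]
for a rational vector $\mb r$ supported inside the support of $\mb z$. This is a linear problem.

A \emph{$(k,\Lambda)$-decoder} for $\mb M$, with $\Lambda>0$ rational, is a polynomial-time algorithm with the following property. Given rational $\mb b$ and $\eta>0$ such that $\norm{\mb b-\mb{Mw}}_\infty\le\eta$ for a $k$-sparse $\mb w$, it returns a rational vector within Euclidean distance $\Lambda\eta$ of $\mb w$.

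Such a decoder reveals $\theta_1x_j^*,\dots,\theta_Lx_j^*$ up to fractions with a bounded denominator. If some $\theta_l$ is irrational, this determines $x_j^*$, and a lattice of rank $L+1$ finds it (Algorithm~\ref{alg:decode}). The accuracy required is governed by the nonincreasing function
\begin{equation}\label{eq:psi}
\psi(t)=\min_{q\in\Z,\ 1\le q\le t}\ \max_l\ \dist(q\theta_l,\Z)\le\tfrac12.
\end{equation}

\begin{algorithm}[t]
\caption{\textsc{MoRAR-decoding}}\label{alg:decode}
\begin{algorithmic}
\State\textbf{Inputs:} $\mb y,\mb M,(\theta_l),s,B,\eta$\qquad\textbf{Output:} $\hat{\mb x}$
\State $k\gets Ls$, \ $H\gets kH_0+2$, \ $\Gamma$ as in~\eqref{eq:par} with $d=1$.
\State $Q\gets2\Gamma$, \ $V\gets Q^{k+1}$, \ $\delta\gets\Lambda\eta$.
\State $\mb v\gets\textsc{MoRAR-rounding}(\mb y,1,k,Q)$.
\State $\mb u\gets$ output of the $(k,\Lambda)$-decoder on $\mb y-\mb v$.
\State Pick rationals $\tilde\theta_l$ within $\delta/B$ of $\theta_l$.
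\For{$j=1,\dots,n$}
\State Write $E_l=qu_{lj}+g_l-\tilde\theta_l(qu_{1j}+g_1)$.
\State Apply (T1) to the lattice of all vectors
\[
\big(\tfrac qV,\tfrac{g_1}{VB},\tfrac{E_2}{V\delta},\dots,\tfrac{E_L}{V\delta}\big),\quad q,g_1,\dots,g_L\in\Z.
\]
\State For the vector found, set $\hat x_j\gets u_{1j}+g_1/q$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Mathematical Analysis}\label{sec:analysis}
We first analyze the two stages for fixed matrices, and then apply them to each ensemble.

\subsection{The rounding stage}
\begin{definition}
Let $k\ge1$ and $H\ge2d$ be integers. An equation $\mb y=\mb{Ax}+\mb p+\mb e$ with $\mb A\in\cO^{m\times n}$, $\mb p\in\cO^m$, $\mb x\in\F^n$ and $\mb e\in\F^m$ is \emph{$(k,H)$-bounded} if:
\begin{itemize}
\item the support $S$ of $\mb x$ has at most $k$ elements, and the columns of $\mb A_S$ are linearly independent;
\item $\norm{\mb x}_\infty\le H$, $h(p_i)\le H$, and $h(a_{ij}\gamma)\le Hh(\gamma)$ for all $i,j$ and all $\gamma\in\cO$.
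\end{itemize}
\end{definition}
In this case $|\sigma\gamma|\le Hh(\gamma)$ and $|\sigma a_{ij}|\le H^2$. Define
\begin{equation}\label{eq:par}
T=2^{md+4}kH^3,\qquad\Gamma=2(k+1)!\,H^{2k+2}T.
\end{equation}

\begin{lemma}\label{lem:round}
Let $\mb y=\mb{Ax}+\mb p+\mb e$ be $(k,H)$-bounded. Let $Q>\Gamma^d$ be an integer, and suppose $\norm{\mb e}_\infty\le Q^{-dk-1}$. Then Algorithm~\ref{alg:round} returns
\[
\mb v=\mb A\bxi+\mb p
\]
for some $\bxi\in K^n$ supported in $S$ with $\norm{\bxi-\mb x}_\infty\le\Gamma^d/Q$. If $K=\Q$, the entries of $\bxi$ have a common denominator at most $Q^{k+1}$. The running time is polynomial in $m,d,k,\log Q$ and the length of $\mb y$.
\end{lemma}

\begin{proof}
The parameters satisfy $\eps\le1/Q$, $\norm{\mb e}_\infty\le\eps/X$ and $\eps^\nu X^{d-\nu}=Q^{-\nu}$. We repeatedly use the following test for $\gamma\in\cO$:
\begin{equation}\label{eq:zero}
|\gamma|\le\Gamma\eps\ \text{ and }\ \max_\sigma|\sigma\gamma|\le\Gamma X\quad\Longrightarrow\quad\gamma=0.
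\end{equation}
To see this, note that at least $\nu$ embeddings have $|\sigma\gamma|=|\gamma|$, namely the identity and, if $\nu=2$, complex conjugation. The product in~\eqref{eq:norm} is thus at most $\Gamma^dQ^{-\nu}<1$.

\emph{Step 1: the lattice contains a short vector.} For this step, pad $\mb x_S$ with zeros and $\mb A_S$ with zero columns to length $k$. Consider the pairs $(D,\bxi)\in\Z\times\cO^k$ whose $dk+1$ integer coefficients lie in $\{0,\dots,X\}$. For each pair, the $\nu k$ real coordinates of $D\mb x_S-\bxi$ lie in $[-2HX,2HX]$.

Cut this interval into $Q^{dk+1}$ pieces of length $4H\eps$. This gives $Q^{(dk+1)\nu k}=X^{dk+1}$ boxes, fewer than the number of pairs. Subtracting two pairs in the same box yields $(D_0,\bxi_0)\ne0$ with coefficients of magnitude at most $X$ and
\[
\norm{D_0\mb x_S-\bxi_0}_\infty\le6H\eps.
\]
If $D_0=0$, then~\eqref{eq:zero} gives $\bxi_0=0$. Hence $D_0\ne0$.

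Put $\bbeta_0=\mb A_S\bxi_0+D_0\mb p$. Its entries have height at most $2kHX$, and
\[
\norm{D_0\mb y-\bbeta_0}_\infty\le kH^2\cdot6H\eps+\eps\le7kH^3\eps.
\]
Replacing each $\alpha^l$ by $\tilde\alpha_l$ changes $\gamma\in\cO$ by at most $h(\gamma)\eps/X$. So $(D_0,\bbeta_0)$ gives a nonzero lattice vector with at most $3md$ real coordinates, each of magnitude at most $9kH^3$.

\emph{Step 2: the vector found.} The lattice has rank $md+1$. By (T1), the vector found has length at most $2^{md/2}\cdot9kH^3\sqrt{3md}\le T$. Therefore
\[
|D|\le TX,\quad h(\beta_i)\le TX,\quad\norm{D\mb y-\bbeta}_\infty\le2T\eps.
\]
If $D=0$, then~\eqref{eq:zero} gives $\bbeta=0$, which is impossible. So $\mb v$ is well defined.

\emph{Step 3: it lies in the right subspace.} Let $\mb b=\bbeta-D\mb p\in\cO^m$. Since $\mb b-D\mb{Ax}=\bbeta-D\mb y+D\mb e$,
\begin{equation}\label{eq:b}
\norm{\mb b-D\mb{Ax}}_\infty\le3T\eps,\qquad|\sigma b_i|\le2H^2TX.
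\end{equation}
Let $\gamma\in\cO$ be any minor of $[\mb A_S\ \mb b]$ of order $|S|+1$. Expanding the determinant gives $|\sigma\gamma|\le\Gamma X$ for all $\sigma$. The minor is unchanged when $\mb b$ is replaced by $\mb b-D\mb{Ax}$, so
\[
|\gamma|\le(k+1)!\,H^{2k}\cdot3T\eps\le\Gamma\eps.
\]
By~\eqref{eq:zero}, all these minors vanish. Thus $\mb b$ is in the $K$-span of the columns of $\mb A_S$, and $\mb v=\mb A\bxi+\mb p$ with $\bxi\in K^n$ supported in $S$.

\emph{Step 4: accuracy.} We may assume $S\neq\emptyset$. Take a nonzero minor $\Delta$ of $\mb A_S$ of order $|S|$. Its conjugates have magnitude at most $k!\,H^{2k}\le\Gamma$, so $|\Delta|\ge\Gamma^{1-d}$ by~\eqref{eq:norm}. By~\eqref{eq:b} and $|D|\ge1$, we have $\norm{\mb A(\bxi-\mb x)}_\infty\le3T\eps$. Cramer's rule now gives
\[
\norm{\bxi-\mb x}_\infty\le\Gamma\eps/|\Delta|\le\Gamma^d/Q.
\]
If $K=\Q$, it also shows that $D\Delta\bxi$ is integral, and $|D\Delta|\le\Gamma X\le Q^{k+1}$. The running time follows from (T1).
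\end{proof}

\subsection{The decoding stage}
\begin{lemma}\label{lem:decode}
Let $\mb A$ have the form~\eqref{eq:split}, and let $\mb M$ have an $(Ls,\Lambda)$-decoder. Put $W_0=30\cdot2^L(1+\Lambda)V^2$, with $V$ as in Algorithm~\ref{alg:decode}. Suppose that~\eqref{eq:model} holds with $\norm{\mb y}_\infty\le1$ and $0<\eta\le\psi(W_0B)/W_0$. Then Algorithm~\ref{alg:decode} runs in polynomial time and $\norm{\hat{\mb x}-\mb{x^*}}_2\le\Lambda\eta$.
\end{lemma}
For later use, note that $\log V=O(km+k^2\log(kH))$. This does not depend on $B$.

\begin{proof}
The existence of a decoder implies that any $k$ columns of $\mb M$ are independent. Let $\mb z'=\mb z-\lfloor\mb z\rfloor$ and $\mb p'=\mb{p^*}+\mb M\lfloor\mb z\rfloor$, with floors taken entrywise. Then $\mb y=\mb{Mz}'+\mb p'+\mb e$ and $\norm{\mb p'}_\infty\le kH_0+2$, so this equation is $(k,H)$-bounded.

Since $\eta\le1/V$, Lemma~\ref{lem:round} gives $\mb v=\mb M\bxi+\mb p'$. Put $\mb r=\bxi+\lfloor\mb z\rfloor$. This vector is supported inside the support of $\mb z$, has a common denominator $q_0\le V$, and satisfies $\norm{\mb z-\mb r}_\infty\le\frac12$. Moreover $\mb y-\mb v=\mb M(\mb z-\mb r)+\mb e$, so
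\begin{equation}\label{eq:u}
\norm{\mb u-(\mb z-\mb r)}_2\le\delta.
\end{equation}

Fix $j$ and omit it from the subscripts. Write $u_l=\theta_lx^*-r_l+\omega_l$, where $|\omega_l|\le\delta\le\frac12$. Then $|u_1|\le1$ and $|r_1|\le2B$. For integers $q,g_1,\dots,g_L$, put
\[
F_l=(g_l-qr_l)-\theta_l(g_1-qr_1).
\]
Substitution gives $E_l-F_l=q(\omega_l-\theta_l\omega_1)+(\theta_l-\tilde\theta_l)(qu_1+g_1)$. Hence
\begin{equation}\label{eq:EF}
|E_l-F_l|\le(3|q|+|g_1|/B)\,\delta.
\end{equation}
The choice $q=q_0$, $g_l=q_0r_l$ has $F_l=0$. By~\eqref{eq:EF}, it gives a nonzero lattice vector with coordinates of magnitude at most $5$. So the vector found by (T1) has length at most $2^{L/2}\cdot5\sqrt{L+1}\le c_L$, where $c_L=5\cdot2^L$.

For that vector, \eqref{eq:EF} gives $|F_l|\le5c_LV\delta$. The integers $f_l=q_0(g_l-qr_l)$ therefore satisfy
\begin{align*}
|f_1|&\le3c_LV^2B\le W_0B,\\
|f_l-\theta_lf_1|&\le5c_LV^2\delta<W_0\eta\le\psi(W_0B).
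\end{align*}
The definition of $\psi$ forces $f_1=0$, and then every $f_l=0$. Thus $g_l=qr_l$ for all $l$. The vector is nonzero, so $q\ne0$ and $g_1/q=r_1$. It follows that $\hat x_j-x_j^*=\omega_{1j}$, and~\eqref{eq:u} completes the proof.
\end{proof}

We obtain decoders from iterative hard thresholding~\cite{BD}. We include the standard argument in order to account for finite precision.

\begin{lemma}\label{lem:iht}
Let $\mb\Phi$ be a real or complex matrix with $\delta_{3k}(\mb\Phi)\le\frac14$. Suppose $\norm{\mb b-\mb{\Phi w}}_2\le\tau$ for a $k$-sparse $\mb w$, and that $\mb\Phi$ and $\mb b$ are available to any precision. Then $\mb w$ can be found to Euclidean error $10\tau$ in time polynomial in the dimensions and $\log(2+\norm{\mb b}_2+\tau+1/\tau)$.
\end{lemma}
\begin{proof}
Start from $\mb w^0=0$. Compute $\mb g$ on a fixed rational grid, within distance $\tau$ of $\mb w^t+\mb\Phi^*(\mb b-\mb{\Phi w}^t)$. Let $\mb w^{t+1}$ retain its $k$ largest entries. If $J$ is the union of the supports of $\mb w,\mb w^t,\mb w^{t+1}$, then
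\begin{align*}
\norm{\mb w^{t+1}-\mb w}_2&\le2\norm{(\mb g-\mb w)_J}_2\\
&\le\tfrac12\norm{\mb w^t-\mb w}_2+2(\sqrt{5/4}+1)\tau.
\end{align*}
As $\norm{\mb w}_2\le2(\norm{\mb b}_2+\tau)$, it suffices to run $O(\log(2+\norm{\mb b}_2/\tau))$ iterations.
\end{proof}

\subsection{Generic matrices}
Let $\mu$ be a distribution with finite support $\{\lambda_0,\dots,\lambda_L\}$, where $L\ge1$. Index the letters so that $\lambda_0$ is the smallest and $\lambda_1$ the largest. Put $\rho=\lambda_1-\lambda_0$ and $\theta_l=(\lambda_l-\lambda_0)/\rho$, and define $\psi$ by~\eqref{eq:psi}. If the alphabet lies in an arithmetic progression, all $\theta_l$ are rational and $\psi(t)=0$ for large $t$. Otherwise $\psi(t)>0$ for all $t\ge1$.

\begin{theorem}[Main result]\label{thm:main}
There are constants $C,c$, depending only on $\mu$, for which the following holds.

(a) Let $\mb A$ have i.i.d.\ entries drawn from $\mu$, where $m\ge Cs\log(en/s)$, and put $W=2^{Cs(m+s\log s)}$. With probability at least $1-2e^{-cm}$, the matrix has this property. For every $B$, every $s$-sparse $\mb{x^*}$ with $\norm{\mb{x^*}}_\infty\le B$, and all noise of level
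\[
0<\eta\le\psi(WB)/W,
\]
a deterministic polynomial-time algorithm returns $\mb{p^*}$ exactly, together with $\hat{\mb x}$ such that $\norm{\hat{\mb x}-\mb{x^*}}_2\le C\eta$.

(b) Let $n\ge2$ and $\rho B\ge1$. For every matrix over this alphabet, two $1$-sparse signals bounded by $B$, at distance at least $1/\rho$, produce identical observations under suitable noise of level $\psi(\rho B)$.
\end{theorem}

\begin{proof}
(a) Subtract observation $2i-1$ from observation $2i$, for $i\le m'=\lfloor m/2\rfloor$. The differences lie in $[-1,1]$. They satisfy~\eqref{eq:model} with signal $\rho\mb{x^*}$, noise level $2\eta$, and the matrix~\eqref{eq:split} given by
\[
(\mb M_l)_{ij}=\mb 1[a_{2i,j}=\lambda_l]-\mb 1[a_{2i-1,j}=\lambda_l].
\]
The vectors $((\mb M_l)_{ij})_{l=1}^L$ are i.i.d., centered and bounded. They equal each standard basis vector of $\R^L$ with positive probability, so their covariance $\mb\Sigma$ is invertible.

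It follows that $\mb M(\mb\Sigma^{-1/2}\otimes\mb I_n)$ has independent isotropic rows, whose subgaussian parameter depends only on $\mu$. Let $\mb\Phi$ be this matrix divided by $\sqrt{m'}$, and let $k=Ls$. By (T2), $\delta_{3Lk}(\mb\Phi)\le\frac14$ with the stated probability. (If $3Lk>Ln$, apply (T2) with order $Ln$.) This event depends only on $\mb A$.

If $\mb w$ is $k$-sparse, then $\mb w'=(\mb\Sigma^{1/2}\otimes\mb I_n)\mb w$ is $Lk$-sparse and $\mb{\Phi w}'=\mb{Mw}/\sqrt{m'}$. Lemma~\ref{lem:iht} thus gives a $(k,\Lambda)$-decoder for $\mb M$, with $\Lambda$ depending only on $\mu$.

Apply Lemma~\ref{lem:decode} with $H_0=1$ and amplitude bound $\lceil\rho\rceil B$. Here $\log W_0=O(s(m+s\log s))$, so $W\ge2\lceil\rho\rceil W_0$ for large $C$ and the noise condition holds. Dividing the output by $\rho$ gives $\hat{\mb x}$ with error $O(\eta)$.

Finally, $\norm{\mb y-\mb A\hat{\mb x}-\mb{p^*}}_\infty=O(\sqrt n\,\eta)$. This is less than $\frac12$, because $\eta\le2^{-Cm}$ and $m\ge C\log(en)$. Rounding $\mb y-\mb A\hat{\mb x}$ therefore gives $\mb{p^*}$.

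(b) Let $q\le\rho B$ attain the minimum in $\psi(\rho B)$. Place the value $q/\rho$ in either the first or the second coordinate. In both cases, every linear measurement has the form $q\lambda_0/\rho+q\theta_l$. Noise of level $\psi(\rho B)$ can make all of them equal to $q\lambda_0/\rho$ modulo $1$.
\end{proof}

The two parts are governed by the same function $\psi$, and they differ only through factors that are independent of $B$. For $m=\Theta(s\log(en/s))$ we have $\log W=O(s^2\log n)$.

For the alphabet $\{0,1,\sqrt2\}$ we have $\theta_2=1/\sqrt2$. Since $|q^2-2p^2|\ge1$ for integers $q\ge1$ and $p$, this gives $\psi(t)\ge1/(4t)$. For general $L\ge2$, the set of $(\theta_2,\dots,\theta_L)\in[0,1]^{L-1}$ with $\max_l\dist(q\theta_l,\Z)\le q^{-\kappa}$ has measure at most $(2q^{-\kappa})^{L-1}$. This is summable in $q$ if $\kappa>1/(L-1)$. By the Borel--Cantelli lemma, almost every alphabet then has $\psi(t)\ge ct^{-\kappa}$. This yields the precision stated in the introduction.

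We next consider two finite-precision versions of the Gaussian ensemble. The first handles all signals. The second is a plainly rounded Gaussian matrix, which only sees $\mb{x^*}$ modulo $2^P$. For it we recover signals with random amplitudes over a range of that order.

\begin{theorem}\label{thm:gauss}
Let $\mb G_1,\mb G_2$ be independent standard Gaussian $m\times n$ matrices, with $m\ge Cs\log(en/s)$. For an integer $P\ge1$, put $\mb M_l=\round(2^P\mb G_l)$ and $W=2^{Cs(m+sP+s\log m)}$.

(a) The matrix $\mb A=2^{-P}(\sqrt2\,\mb M_1+\mb M_2)/\sqrt3$ is entrywise within $2^{-P}$ of a standard Gaussian matrix. With probability at least $1-2e^{-cm}$, for all $B$ and $\eta\le1/(WB)$, every $s$-sparse signal bounded by $B$ is recovered to Euclidean error $C\eta$ in polynomial time.

(b) Let $\mb A=2^{-P}\mb M_1$ and $\eta\le1/W$. Let $\mb{x^*}$ have a fixed unknown support $S$ with $|S|\le s$. Suppose its nonzero entries are random in $(-2^{P-2},2^{P-2})$, each with density at most $\phi$. Then $\mb{x^*}$ is recovered to Euclidean error $C\eta$ in polynomial time, with probability at least $1-CPe^{-cm}-\phi W\eta$.
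\end{theorem}

\begin{proof}
(a) The matrix $(\sqrt2\,\mb G_1+\mb G_2)/\sqrt3$ is standard Gaussian and is within $2^{-P}$ of $\mb A$. The entries of $\mb M=[\mb M_1\ \mb M_2]$ are symmetric, with standard deviation within $\frac12$ of $2^P$. After normalization they are subgaussian uniformly in $P$, since $|\round(t)|\le2|t|$.

By (T2) and Lemma~\ref{lem:iht}, with the stated probability $\mb M$ has a $(2s,\Lambda)$-decoder with $\Lambda=O(2^{-P})$. The restricted isometry bound also gives $H_0=O(2^P\sqrt m)$. Now apply Lemma~\ref{lem:decode} with $\theta_2=1/\sqrt2$ to the signal $2^{-P}\sqrt{2/3}\,\mb{x^*}$, using $\psi(t)\ge1/(4t)$.

(b) Take $L=1$, $\mb M=\mb M_1$ and $\mb z=2^{-P}\mb{x^*}$, with a decoder and $H_0$ as in (a). The derivation of~\eqref{eq:u} used only $\eta\le1/V$, so it still applies. We also have $\delta\le\frac14$.

There are at most $3V^2$ fractions in $[-1,1]$ with denominator at most $V$. The probability that some $z_j$ with $j\in S$ is within $2\delta$ of one is at most $12s2^P\phi V^2\delta\le\phi W\eta$. Outside this event, \eqref{eq:u} shows that $S=\{j:|u_j|>\delta\}$.

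We claim that the rows of $\mb M_S$ generate $\Z^S$, except with probability $CPe^{-cm}$. By (T2), except with probability $2e^{-cm}$, the first half of the rows contains a nonzero minor $\Delta$ of order $|S|$ with $O(s(P+\log m))$ prime divisors. The index of the generated subgroup divides $\Delta$. So it suffices that the second half spans $(\Z/\ell\Z)^S$ for every prime $\ell$ dividing $\Delta$.

The entry distribution is unimodal with atoms of mass at most $0.2$. Each residue class modulo $\ell$ thus has probability at most $\frac12+2(0.2)=0.9$. Hence a new row leaves any given proper subspace with probability at least $0.1$. A Chernoff bound and a union bound over $\ell$ prove the claim.

Given the claim, compute an integer left inverse $\mb U$ of $\mb M_S$ from the Hermite normal form. Since $\mb v=\mb M\bxi+\mb p'$, we have $\mb{Uv}\equiv\mb r_S\pmod1$. By~\eqref{eq:u} and $\norm{\mb z}_\infty<\frac14$, reducing $\mb u_S+\mb{Uv}$ to $[-\frac12,\frac12)^S$ gives $\mb z_S$ to error $\delta$. Multiply by $2^P$.
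\end{proof}

\subsection{Fourier samples}
Let $\zeta=e^{2\pi\iu/n}$ and $\mb A=(\zeta^{\omega j})_{\omega\in\Omega,\,j\in\Z_n}$, where $\Omega$ is a list of $m$ residues modulo $n$. Put $N=\operatorname{lcm}(n,4)$ and
\[
\cG=\{t\in\Z_N^\times:\ t\equiv1\ (\operatorname{mod}4)\}.
\]
This group acts on $\Z_n$ by multiplication. Call $j$ \emph{exceptional} if its orbit $\cG j$ has at most $2s$ elements. If $n>2s+1$ is prime, only $j=0$ is exceptional. If $n$ is a power of two, an index of additive order $r\ge4$ has an orbit of size $r/4$, so at most $8s$ indices are exceptional.

\begin{theorem}\label{thm:fourier}
Suppose that $\Omega$ contains $4s\le n$ consecutive residues, or that $\delta_{6s}(\mb A/\sqrt m)\le\frac14$. Let $\tau\in(0,1)$.

(a) There is a polynomial-time algorithm that tolerates noise $\eta=2^{-\mathrm{poly}(m,n,\log(B/\tau))}$ and has the following guarantee. For every $s$-sparse $\mb{x^*}\in\C^n$ bounded by $B$, it returns each non-exceptional coordinate $x_j^*$ to error $\tau$.

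(b) If $j$ is exceptional, there are two $s$-sparse signals that differ at $j$ and agree on all $n$ noiseless modulo samples.
\end{theorem}
The second hypothesis holds with high probability for $O(s\log^2(2s)\log n)$ independent uniform residues~\cite{HR}.

\begin{proof}
(a) Take $\alpha=e^{2\pi\iu/N}$, so that $\zeta$ and $\iu$ are powers of $\alpha$. The minimal polynomial of $\alpha$ has coefficients of magnitude at most $2^d$, so multiplication by $\alpha$ increases heights by a factor of at most $1+2^d$. Under either hypothesis, any $s$ columns of $\mb A$ are independent. Thus~\eqref{eq:model} is $(s,H)$-bounded with $H=2(sB+2)(1+2^d)^N$.

Apply Lemma~\ref{lem:round} with $Q=\lceil2\Gamma^d/\tau\rceil$ and $\eta=Q^{-ds-1}$. We obtain $\mb v=\mb A\bxi+\mb{p^*}$, where $\bxi$ is supported in the support $S$ of $\mb{x^*}$ and $\norm{\bxi-\mb{x^*}}_\infty\le\tau/2$.

For $t\in\cG$, let $\sigma_t$ be the automorphism of $K$ sending $\alpha$ to $\alpha^t$. It fixes $\iu$, and hence $\mb{p^*}$. It sends column $j$ of $\mb A$ to column $tj$. Therefore
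\[
\mb v-\sigma_t\mb v=\mb A\mb w^{(t)},\qquad w^{(t)}_j=\xi_j-\sigma_t(\xi_{t^{-1}j}).
\]
We know the left side exactly, and $\mb w^{(t)}$ is $2s$-sparse. By (T3) or Lemma~\ref{lem:iht}, we can compute each $\mb w^{(t)}$ to error $\tau/4$ in polynomial time.

As $t$ ranges over $\cG$, the index $t^{-1}j$ covers $\cG j$ uniformly. If $|\cG j|>2s$, then $t^{-1}j\notin S$ for more than half of all $t$. For these $t$ we have $w^{(t)}_j=\xi_j$. The medians over $t$ of the real and imaginary parts thus give $\xi_j$ to error $\tau/2$.

(b) Split $\cG j$ into sets $J_1,J_2$ of size at most $s$, and take the signals $\mb 1_{J_1}$ and $-\mb 1_{J_2}$. Their linear measurements differ by $\sum_{l\in\cG j}\zeta^{\omega l}$. This is an algebraic integer fixed by $\cG$. The fixed field of $\cG$ is $\Q(\iu)$, so the difference lies in $\Z[\iu]$.
\end{proof}

\subsection{The optimal number of measurements}
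When $n\ge2s$, no matrix with at most $2s$ rows determines all $s$-sparse signals~\cite{PSM}. One more row is enough for efficient recovery.

\begin{theorem}\label{thm:opt}
Let $m=2s+1$ and $a_{ij}=2^{i/m}/(i+j)$, for $1\le i\le m$ and $1\le j\le n$. For all $B$ and $\tau\in(0,1)$, a polynomial-time algorithm recovers every $s$-sparse $\mb{x^*}\in\R^n$ bounded by $B$ to entrywise error $\tau$, and finds $\mb{p^*}$ exactly. It tolerates noise $\eta=2^{-\mathrm{poly}(n,\log(B/\tau))}$.
\end{theorem}

\begin{proof}
Take $\alpha=2^{1/m}$, which has degree $m$, and put $Z=(m+n)!$. The matrix $Z\mb A$ has entries in $\cO$. It is a Cauchy matrix with scaled rows, so any $s$ of its columns are independent. With this matrix and the signal $\mb{x^*}/Z$, equation~\eqref{eq:model} is $(s,H)$-bounded for $H=2Z+sB+2$. Lemma~\ref{lem:round} with $Q=\lceil2Z\Gamma^d/\tau\rceil$ gives $\mb v=\mb A\bxi+\mb{p^*}$, where $\bxi$ is $s$-sparse and $\norm{\bxi-\mb{x^*}}_\infty\le\tau/2$.

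The numbers $\alpha^{-1},\dots,\alpha^{-m}$ form a basis of $K$ over $\Q$. Write $\xi_j=\sum_l\xi_{jl}\alpha^{-l}$ with rational $\xi_{jl}$, and put $f_l(t)=\sum_j\xi_{jl}/(t+j)$. Then
\[
\alpha^{-i}v_i=\sum_{l=1}^mf_l(i)\,\alpha^{-l}+p_i^*\alpha^{-i}.
\]
The bin-index affects only the coefficient with $l=i$. Hence, for each $l$, we know $f_l(i)$ exactly at the $2s$ points $i\ne l$.

Now $f_l=g_0/h_0$ with $\deg g_0\le s-1$ and $\deg h_0\le s$, where $h_0$ has no positive roots. By linear algebra, find a nonzero pair of polynomials $(g,h)$ with the same degree bounds such that $g(i)=f_l(i)h(i)$ at these points. The polynomial $gh_0-g_0h$ has $2s$ roots and degree less than $2s$, so it vanishes. Thus $h\ne0$ and $f_l=g/h$. The residues of $f_l$ are the $\xi_{jl}$. This gives $\bxi$, and then $\mb{p^*}=\mb v-\mb A\bxi$.
\end{proof}

\subsection{The need for high precision}
In binary-secret learning with errors (LWE), one receives uniform vectors $\mb b_i\in\Z_q^r$ and the values $c_i=\langle\mb b_i,\mb w\rangle+\varepsilon_i\bmod q$. The task is to find $\mb w\in\{0,1\}^r$. We take $q=2^\ell$ and $|\varepsilon_i|\le r$. For $\ell=\lceil r^c\rceil$ with a small $c>0$, this is believed to require superpolynomial time; see~\cite{BLPRS} for a reduction from standard LWE. The next argument uses bit decomposition as in~\cite{BLMR}.

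\begin{proposition}\label{prop:lwe}
Let $\mu$ be uniform on $\{0,1,\sqrt2,1+\sqrt2\}$. Let $s=r\ell\le n$, $B=1$ and $\eta=2r/2^\ell$, with $m$ and $n$ polynomial in $r$. Suppose a polynomial-time algorithm recovers each $s$-sparse signal to entrywise error less than $\frac14$, under arbitrary noise of level $\eta$, with probability at least $\frac12$ over $\mb A$. Then the above LWE problem with $m$ samples is solvable in polynomial time with probability at least $\frac12$.
\end{proposition}

\begin{proof}
Draw $\mb b_i'$ uniformly from $\{0,\dots,q-1\}^r$, and put $\mb b_i''=\mb b_i-\round(\sqrt2\,\mb b_i')\bmod q$. These vectors are independent and uniform. For $1\le j\le r$ and $0\le t<\ell$, set
\[
a_{i,(j,t)}=\mathrm{bit}_t(b''_{ij})+\sqrt2\,\mathrm{bit}_t(b'_{ij}).
\]
Fill the other columns with fresh samples, so that $\mb A$ is i.i.d.\ with law $\mu$. Let $x^*_{(j,t)}=2^tw_j/q$, with zeros elsewhere. Then $(\mb{Ax^*})_i=\langle\mb b_i''+\sqrt2\,\mb b_i',\mb w\rangle/q$. Modulo $1$, this differs from $c_i/q$ by at most $(r/2+r)/q\le\eta$. So $y_i=c_i/q$ is a valid observation, and the estimate of $x^*_{(j,\ell-1)}=w_j/2$ reveals $w_j$.
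\end{proof}

Under this assumption, the factor $W$ in Theorem~\ref{thm:main} cannot in general be reduced to $2^{s^{o(1)}}\mathrm{poly}(n)$.

\section{Discussion}\label{sec:disc}
For the ensembles studied here, an unlimited number of modulo periods is compatible with both the sample complexity of linear compressive sensing and polynomial running time. Folding is paid for in the precision of the observations. Our results are theoretical. We report no experiments, and the precision that our bounds require exceeds that of current sensors.

Three questions remain. The first concerns exact Gaussian entries. Theorem~\ref{thm:gauss} does not reach them by a limiting argument, because the decoder reads observations at a scale much finer than $2^{-P}$. The second is the gap between $s^{\Omega(1)}$ and $O(s^2\log n)$ in the number of additional bits. The third is whether Fourier samples can be decoded from $\mathrm{poly}(s,\log n,\log B)$ bits each, which would be a step towards frequencies off the grid.

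\end{document}
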